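# False Discoveries Come and Go on the Best Lasso Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. Gaussian designs and linear sparsity, Su, Bogdan and Candès found the smallest false discovery proportion $q^\star(u)$ that the Lasso can have at power $u$. We determine how far this bound can be raised when null variables may not drop out of the path too often. We work in their asymptotic model, with or without noise, below the Donoho–Tanner transition. At each point between $q^\star$ and the noiseless equal-effects curve, we find the exact minimal rate of null drop-outs. At height $\eta$ above $q^\star$, it is of order $(\eta\log(1/\eta))^{-1/2}$. We also find the exact minimal number of null drop-outs, per variable, needed to approach $q^\star$ on a prescribed compact set of power levels in $(0,1)$. It is finite if and only if the set has measure zero and the square roots of its gap lengths are summable. Finally, with $K$ null drop-outs per variable, the best uniform distance to $q^\star$ over a fixed compact interval of powers is of order $K^{-2}$ as $K\to\infty$.

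## 1. Introduction

The Lasso path is commonly read as a list of variables that join the model one after another. In the linear model $y=X\beta+z$, with $X\in\mathbb R^{n\times p}$, one follows

$$\hat\beta(\lambda)=\operatorname*{argmin}_{b}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1$$

as $\lambda$ decreases, and hopes that the important variables arrive first and stay.

Both hopes can fail. Su, Bogdan and Candès [1] considered independent Gaussian features with a linear number of effects. They proved that the false discovery proportion (FDP) is asymptotically at least an explicit function $q^\star$ of the true positive proportion (TPP). In addition, a selected variable can later drop out [6]. This irregularity is treated in [1] as a technical obstacle.

The bound $q^\star$ is tight. The proof in [1] uses different priors for different points, and its Appendix D suggests that no sequence of priors serves two points at once. Wang, Yang and Su [2] later showed that very heterogeneous effects bring the whole path close to $q^\star$. Any improvement of the bound must therefore involve some further feature of the path.

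We show that irregularity is such a feature: *a Lasso path can approach the best selection accuracy only if its false discoveries are rapidly replaced by others.* In the model of [1], below the Donoho–Tanner transition, we compute the exact cost in drop-outs, both at a point near the boundary and between contacts with it. Each drop-out is a knot of the path, so our lower bounds also apply to the number of steps of the LARS–Lasso algorithm.

## 2. A Three-Way Trade-off Diagram

### 2.1. The working model and the turnover

The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and those of $z$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The $\beta_j$ are i.i.d. copies of $\Pi$, where $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. These objects are independent, and $n/p\to\delta\in(0,\infty)$. We call $(\Pi,\sigma)$ an *instance*. It is fixed as $p\to\infty$.

Throughout, $W$ and $Z$ are independent standard normals, and $\operatorname{soft}_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. For $\alpha>0$ and $\mu\ge0$, put

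$$
\begin{aligned}
P(\mu)&=\mathbb P(|\mu+W|>\alpha), & R(\mu)&=\mathbb E(\operatorname{soft}_\alpha(\mu+W)-\mu)^2,\\
M(\mu)&=\alpha P(\mu)-\phi(\alpha-\mu)-\phi(\alpha+\mu), & S(\mu)&=R(\mu)-\mu^2(1-P(\mu)).
\end{aligned}
$$

These functions extend continuously to $\mu=\infty$, where $P=1$, $M=\alpha$ and $R=S=1+\alpha^2$. Let $\mathcal R(e,\alpha)=(1-e)R(0)+eR(\infty)$.

**Standing assumption.** We assume $\min_\alpha\mathcal R(\epsilon,\alpha)<\delta$. That is, either $\delta\ge1$ or $\epsilon$ lies strictly below the Donoho–Tanner transition. We write $\alpha_\epsilon$ for the largest root of $\mathcal R(\epsilon,\alpha)=\delta$.

**Known limits.** A bar denotes expectation at $\boldsymbol\mu=|\Pi|/\tau$. Each $\lambda>0$ determines $\alpha,\tau>0$ through

$$\bar R+\delta\sigma^2/\tau^2=\delta,\qquad \lambda=\alpha\tau(1-\bar P/\delta),\tag{2.1}$$

where for $\sigma=0$ we take the solution with $\alpha>\alpha_\epsilon$. By [4] and [1, Lemma A.1 and Appendix D], the number of false discoveries divided by $p$, the TPP and the FDP converge in probability to

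$$\mathrm{fd}=2(1-\epsilon)\Phi(-\alpha),\qquad \mathrm{tpp}=(\bar P-\mathrm{fd})/\epsilon,\qquad \mathrm{fdp}=\mathrm{fd}/\bar P.\tag{2.2}$$

**Turnover.** Let $D(\lambda_1,\lambda_2)$ count the occasions on which a null variable leaves the model as $\lambda$ decreases from $\lambda_2$ to $\lambda_1$. Define

$$\chi^2=\frac{1}{\delta-\bar P}\Big(\bar P+\frac{\bar M^2}{\delta-\bar S}\Big),\qquad \omega=\mathbb E(\chi Z-1)_+ .\tag{2.3}$$

**Lemma 2.1.** *For every instance and all $0<\lambda_1<\lambda_2$,*

$$\frac{D(\lambda_1,\lambda_2)}p\longrightarrow\int_{\lambda_1}^{\lambda_2}\omega(\lambda)\,|\mathrm d\,\mathrm{fd}(\lambda)|\qquad\text{in }L^1 .$$

Thus, for each net addition to the false discoveries, $1+\omega$ nulls enter and $\omega$ nulls leave. We call $\omega$ the *turnover*.

### 2.2. Main results

The *crescent* of [2] is the region strictly above $q^\star$ and weakly below the noiseless trade-off curve for equal effects. It contains every noiseless limiting path. Section 2.3 parametrizes it and gives the functions $\omega^\star$ and $\Gamma$ used below. All results are under the working model and the standing assumption.

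**Theorem 2.2.**

*(a) For every instance, **noisy or noiseless**, and every $\lambda$ at which $(\mathrm{tpp},\mathrm{fdp})$ lies in the crescent,*

$$\omega(\lambda)\ge\omega^\star\big(\mathrm{tpp}(\lambda),\mathrm{fdp}(\lambda)\big).$$

*(b) The surface $\omega^\star$ is **tight**. For every $(u,q)$ in the crescent and every $\sigma\ge0$, there are priors and penalties along which $(\mathrm{tpp},\mathrm{fdp},\omega)\to(u,q,\omega^\star(u,q))$.*

*(c) The surface **diverges at the boundary**. For fixed $u\in(0,1)$, as $\eta\downarrow0$,*

$$\omega^\star(u,q^\star(u)+\eta)\asymp\big(\eta\log(1/\eta)\big)^{-1/2}.$$

Any finite cap on the turnover therefore strictly enlarges the forbidden region of [1].

We next consider stretches of the path. For $u\in(0,1)$, let $\lambda_u$ be the penalty at which the path has as many false discoveries as the boundary point $(u,q^\star(u))$, so that $\mathrm{fd}(\lambda_u)=\epsilon uq^\star(u)/(1-q^\star(u))$. It exists and is unique for every instance, by Lemma A.1. Define the *excess* and the *cost* by

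$$\Delta(u)=\mathrm{fdp}(\lambda_u)-q^\star(\mathrm{tpp}(\lambda_u)),\qquad K([u,u'])=\lim_{p\to\infty} D(\lambda_{u'},\lambda_u)/p .$$

The price of reaching the boundary on a nonempty compact set $E\subset(0,1)$ is

$$K^\star(E)=\lim_{\eta\downarrow0}\ \inf\big\{K([\min E,\max E]):\ \text{instances with }\Delta\le\eta\text{ on }E\big\}.$$

A *gap* of $E$ is a bounded component of $\mathbb R\setminus E$, and $|E|$ denotes Lebesgue measure.

**Theorem 2.3.** *If $|E|>0$, then $K^\star(E)=\infty$. If $|E|=0$, then*

$$K^\star(E)=\sum_{\text{gaps }(u,u')\text{ of }E}\Gamma(u,u').$$

*Moreover, $\Gamma(u,u')\asymp\sqrt{u'-u}$ uniformly on compact subsets of $(0,1)$. Hence $K^\star(E)$ is finite if and only if $|E|=0$ and $\sum_{\text{gaps}}\sqrt{u'-u}<\infty$.*

For example, touching the boundary at $m$ equally spaced points of a fixed interval costs order $\sqrt m\,p$ drop-outs. A Cantor set made of two copies of itself scaled by $r$ has finite price exactly when $r<1/4$.

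**Theorem 2.4.** *Fix a nondegenerate compact interval $I\subset(0,1)$. There are constants $c,C>0$, depending only on $\delta,\epsilon,I$, with the following properties.*

*(a) For every instance and every $\eta>0$,*

$$\big|\{u\in I:\Delta(u)\le\eta\}\big|\le C\,K(I)\sqrt\eta .$$

*In particular, $\Delta\ge c/K(I)^2$ on at least half of $I$.*

*(b) For every $K\ge C$ and $\sigma\ge0$, some prior has $K(I)\le K$ and $\sup_I\Delta\le C/K^2$.*

### 2.3. The surface $\omega^\star$ and the price $\Gamma$

For $\alpha>\alpha_\epsilon$, put

$$e(\alpha)=\frac{\delta-R(0)}{R(\infty)-R(0)},\qquad U(\alpha)=P(0)+(1-P(0))\frac{e(\alpha)}\epsilon .$$

The function $t^\star$ of [1] is the inverse of $U$. The curve $q^\star$ results from inserting in (2.2) the *boundary law* of $\boldsymbol\mu$, which has mass $e(\alpha)$ at $\infty$ and the rest at $0$.

For $0\le e_1<e(\alpha)<e_2\le\epsilon$, consider the *three-point law* with masses $1-e_2$, $e_2-e_1$ and $e_1$ at $0$, $\mu$ and $\infty$, respectively. Here $\mu\in(0,\infty)$ is the unique value that gives $\bar R=\delta$. Let $\omega^\circ(\alpha;e_1,e_2)$ be the value of (2.3) under this law.

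Take $e_1=0$ and $e_2=w$. Then (2.2) maps $\{(\alpha,w):\alpha>\alpha_\epsilon,\ e(\alpha)<w\le\epsilon\}$ bijectively onto the crescent, whose upper edge is $w=\epsilon$. For the point $(u,q)$ corresponding to $(\alpha,w)$, set

$$\omega^\star(u,q)=\omega^\circ(\alpha;0,w).$$

For $u<u'$, let $\alpha_1=t^\star(u)$ and $\alpha_2=t^\star(u')$, and set

$$\Gamma(u,u')=2(1-\epsilon)\int_{\alpha_2}^{\alpha_1}\omega^\circ\big(\alpha;e(\alpha_1),e(\alpha_2)\big)\,\phi(\alpha)\,\mathrm d\alpha .$$

### 2.4. Sharpness

Theorem 2.2 is attained in the limit when a fraction $w$ of the coefficients share one large value and the remaining effects are negligible. Theorem 2.3 is attained by staircases of widely separated magnitudes, with one magnitude for each gap. Such priors were introduced in [2] to approach $q^\star$. Our result shows that they are the cheapest way to make a given set of contacts.

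### 2.5. What is new, and related work

The closest results are [1], [2], and the description of all achievable (TPP, FDP) pairs in [3]. None of them counts drop-outs. Su [10] showed that no drop-out occurs in an initial segment of order $\sqrt{n/\log p}$ steps.

The number of knots is exponential in the worst case [7] and polynomial after Gaussian smoothing [8, 9]. Those bounds do not involve selection accuracy. The combination of column deletion with Rice's formula, which we use in Appendix B, also appears in [9, Appendix J]. Joint limits for two regression fits on one design are studied in [14].

We regard Lemma 2.1 as a tool. Our contribution is the exact optimization of (2.3) over priors. The derivation of $q^\star$ rests on the concavity of $R$ as a function of $P$ [1, Lemma C.1]. Here two further functionals, $\bar M$ and $\bar S$, must be controlled, and we show that one law minimizes both. The argument follows the classical method for moment problems [12]. We also use the quasi-convexity of soft-thresholding risk in the threshold, due to [11], and include its short proof.

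## 3. Why Must a Good Path Be Irregular?

The following explanation is informal. A null variable is selected when its inner product with the scaled residual $\theta=(y-X\hat\beta)/\lambda$, computed without that variable, exceeds one in magnitude. The length of $\theta$ thus determines *how many* nulls are selected, and its direction determines *which* ones.

As $\log(1/\lambda)$ increases, the velocity of $\theta$ is its component orthogonal to the selected columns. Suppose this component carries a fraction $A$ of $\|\theta\|^2$. Then $\theta$ lengthens at relative rate $A$ and turns at rate $\sqrt{A(1-A)}$.

Near $q^\star$, nearly all of the residual comes from shrinking variables that are already selected, so $A$ is small. To make any progress in length, the residual must turn by about $A^{-1/2}$ times as much. This turning exchanges selected nulls for unselected ones.

## 4. Discussion

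In the model considered here, the curve $q^\star$ is an infinite-turnover limit, and Theorem 2.2 gives the surface that replaces it at finite turnover.

Several questions remain. We have not found the minimal turnover above the crescent, a region that only noisy instances reach, or the best constants in Theorem 2.4. Our upper bounds count null drop-outs only, and not all knots. Correlated designs and the regime above the Donoho–Tanner transition are not treated.

## Appendix A. Road Map and Scalar Identities

The proofs have three steps. Appendix B counts drop-outs for a fixed instance. Appendix C minimizes their rate at one point of the diagram. Appendix D minimizes their total over a stretch of the path. We first collect the calculations common to all three.

**The four functions.** Primes denote derivatives in $\mu$. With $s=\operatorname{sgn}(\mu+W)$, the quantities $M$ and $S$ are the expectations of $\alpha-sW$ and $(\alpha-sW)^2$ over the event $|\mu+W|>\alpha$. Direct integration and differentiation give

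$$
\begin{gathered}
\partial_\alpha P=M-\alpha P,\qquad \partial_\alpha R=2M,\qquad \mu R'=2(R-S),\\
S=P+\alpha M-\mu P'=\partial_\alpha M+\alpha M.
\end{gathered}\tag{A.1}
$$

We also have $P'=\phi(\alpha-\mu)-\phi(\alpha+\mu)$, $M'=\mu[\phi(\alpha-\mu)+\phi(\alpha+\mu)]$ and $S'=\mu^2P'$. After an integration by parts in $R'=2\mu(1-P)$, these yield

$$\frac{\mathrm dR}{\mathrm dP}=2+2\int_0^\alpha x\,\mathrm e^{(\alpha^2-x^2)/2}\frac{\sinh\mu x}{\sinh\mu\alpha}\,\mathrm dx,\quad \frac{\mathrm dM}{\mathrm dP}=\mu\coth\alpha\mu,\quad \frac{\mathrm dS}{\mathrm dP}=\mu^2.\tag{A.2}$$

All four functions therefore increase strictly with $\mu$. As functions of $P$, $R$ is strictly concave, while $M$ and $S$ are strictly convex. Consequently,

$$P,\ M\text{ and }S\text{ are strictly convex functions of }R.\tag{A.3}$$

**The boundary.** Let $\alpha>\alpha_\epsilon$. The function $\mathcal R(e,\cdot)$ is convex, and $\mathcal R(e,\alpha_\epsilon)<\delta$ for $e<\epsilon$. Hence $0<e(\alpha)<\epsilon$, and $\partial_\alpha\mathcal R>0$ at $(e(\alpha),\alpha)$. It follows that $e$ and $U$ have negative derivatives and map $(\alpha_\epsilon,\infty)$ onto $(0,\epsilon)$ and $(0,1)$.

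Write $P_\partial$ and $M_\partial$ for means under the boundary law. Since $R=P+\alpha M$ at $0$ and at $\infty$,

$$\delta-P_\partial=\alpha M_\partial=\tfrac\alpha2\,\partial_\alpha\mathcal R>0.\tag{A.4}$$

Put

$$\kappa=\frac{R(\infty)-R(0)}{1-P(0)},\qquad H=R-R(0)-\kappa\,(P-P(0)).$$

By concavity, $H$ is positive on $(0,\infty)$ and vanishes at both ends. For any law of $\boldsymbol\mu$, with tpp defined by (2.2),

$$(\delta-\bar R)+\bar H=\kappa(P_\partial-\bar P)=\kappa\epsilon\,\big(U(\alpha)-\mathrm{tpp}\big).\tag{A.5}$$

In particular, $\bar R\le\delta$ implies $\bar P\le P_\partial<\delta$.

For the three-point law with $(e_1,e_2)=(0,w)$,

$$\bar P-P(0)=(\delta-R(0))\frac{P(\mu)-P(0)}{R(\mu)-R(0)}.$$

This decreases strictly in $w$ by (A.3), which justifies the parametrization of the crescent. Jensen's inequality shows that no noiseless instance has smaller $\bar P$ than the law with $w=\epsilon$.

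**Motion along the path.** Put $\zeta=1/(\alpha\tau)$ and

$$\nu=\delta-\bar S=\mathbb E\big[\boldsymbol\mu^2(1-P(\boldsymbol\mu))\big]+\delta\sigma^2/\tau^2>0 .$$

**Lemma A.1.** *For every instance, each $\alpha>\alpha_\epsilon$ occurs at exactly one $\lambda>0$. Along the whole path,*

$$-\frac{\mathrm d\log\zeta}{\mathrm d\alpha}=\frac1\alpha+\frac{\bar M}\nu>0,\qquad \frac{\mathrm d\log\lambda}{\mathrm d\alpha}=\frac1\alpha+\alpha\chi^2 .\tag{A.6}$$

*Proof.* For $\alpha>\alpha_\epsilon$, the quantity $\bar R+\delta\sigma^2/\tau^2$ increases strictly with $1/\tau$, from $R(0)<\delta$ to at least $\mathcal R(\epsilon,\alpha)>\delta$. This determines $\tau$, and $\lambda>0$ by (A.5).

At any solution of (2.1), the same quantity has derivative $2\nu$ in $\log(1/\tau)$ and $2\bar M$ in $\alpha$. Thus $\mathrm d\log\tau/\mathrm d\alpha=\bar M/\nu$, which is the first identity. By (A.1),

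$$0\le\mathbb E[\boldsymbol\mu P'(\boldsymbol\mu)]=\nu+\alpha\bar M-(\delta-\bar P),$$

which proves the stated positivity. Finally,

$$-\frac{\mathrm d\bar P}{\mathrm d\alpha}=\alpha\bar P-\bar M+\frac{\bar M}\nu\,\mathbb E[\boldsymbol\mu P'(\boldsymbol\mu)]=(\delta-\bar P)\Big(\alpha\chi^2-\frac{\bar M}\nu\Big).$$

Differentiating $\lambda=(1-\bar P/\delta)/\zeta$ gives the second identity. ∎

When $\sigma=0$, we have $\tau\to0$ as $\alpha\downarrow\alpha_\epsilon$, so the range $\alpha>\alpha_\epsilon$ accounts for every $\lambda>0$. Strict monotonicity also shows that, at fixed $\lambda$, the pair $(\alpha,\tau)$ is continuous at $\sigma=0$.

## Appendix B. Counting the Drop-outs

Let $\theta(\lambda)=(y-X\hat\beta(\lambda))/\lambda$, and let $\theta^{(j)}$ be the same vector for the Lasso without column $j$. The Lasso solution is almost surely unique. By the KKT conditions, $j$ is selected exactly when $|X_j^\top\theta^{(j)}|>1$. Given $\beta_j=0$, the curve $\theta^{(j)}$ is independent of $X_j$ and comes from the working model with $p-1$ columns.

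In this appendix, primes refer to a second penalty $\lambda'$. Let $(W,W')$ be standard normals, independent of $\Pi$, whose correlation $\varrho$ solves

$$\tau\tau'\varrho=\sigma^2+\delta^{-1}\mathbb E\big[(\operatorname{soft}_{\alpha\tau}(\Pi+\tau W)-\Pi)(\operatorname{soft}_{\alpha'\tau'}(\Pi+\tau'W')-\Pi)\big].\tag{B.1}$$

A solution in $[-1,1]$ exists by Cauchy–Schwarz and continuity. By Gaussian integration by parts, the derivative of the right side in $\tau\tau'\varrho$ is $\delta^{-1}$ times the probability that both thresholds are exceeded. This is at most $\bar P/\delta<1$. The solution is therefore unique, depends continuously on the parameters, and equals one when $\lambda'=\lambda$.

**Lemma B.1.** *In probability, $\theta(\lambda)^\top\theta(\lambda')/n\to\varrho/(\alpha\alpha')$ and*

$$p^{-1}\#\{j:\beta_j=0,\ \hat\beta_j(\lambda)\ne0,\ \hat\beta_j(\lambda')=0\}\to(1-\epsilon)\,\mathbb P(|W|>\alpha,\ |W'|\le\alpha').$$

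*Proof.* Suppose first that $\sigma>0$. Consider the approximate message passing (AMP) recursion started at $x^0=0$,

$$r^k=y-Xx^k+\tfrac{\|x^k\|_0}n\,r^{k-1},\qquad x^{k+1}=\operatorname{soft}_{\alpha\tau_k}(x^k+X^\top r^k),$$

together with its primed version. We use two published facts.

* *State evolution for vector-valued AMP* [5], applied to the pair of recursions. For fixed $k$, the empirical law of the coordinates of $(\beta,\ x^k+X^\top r^k,\ x'^k+X^\top r'^k)$ converges to that of $(\Pi,\Pi+G,\Pi+G')$. Here $(G,G')\sim\mathcal N(0,\Sigma_k)$ is independent of $\Pi$, and $\Sigma_k$ is the limiting Gram matrix of $(r^k,r'^k)/\sqrt n$, with diagonal $(\tau_k^2,\tau_k'^2)$. Each entry of $\Sigma_{k+1}$ is $\sigma^2$ plus $\delta^{-1}$ times the corresponding second moment of the thresholding errors.
* *Convergence to the Lasso* [4, Proposition 1.3 and Theorem 1.8]. We have $\tau_k\to\tau$ and $\lim_k\lim_p\|x^k-\hat\beta(\lambda)\|^2/p=0$.

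It follows that $\lim_k\lim_p\|x^k\|_0/n=\bar P/\delta<1$. The recursion for $r^k$ is thus eventually a contraction. Since $\|X\|$ is bounded in probability, (2.1) gives $\|r^k-\alpha\tau\theta\|^2/p\to0$ in the same iterated limit. Also, $\Sigma_k$ converges to the matrix determined by (2.1) and (B.1). This proves the first claim.

The limiting joint law passes to $\hat\beta+\alpha\tau X^\top\theta$ and its primed version. By the KKT conditions, a variable is selected exactly when its coordinate in this vector exceeds $\alpha\tau$ in magnitude. The limit law has no mass at the thresholds. We may restrict to $\beta_j=0$, because the limiting fraction of indices with $0<|\beta_j|<t$ vanishes as $t\downarrow0$. This proves the second claim.

For $\sigma=0$, add independent noise $z$ of small level $\sigma_1$. The vector $\theta$ is the projection of $y/\lambda$ onto a convex set, so it changes by at most $\|z\|/\lambda$, as does each $\theta^{(j)}$. A centered normal variable of any variance lies within $t\le1/2$ of $\pm1$ with probability $O(t)$. Hence the probability that a given null changes status tends to zero with $\sigma_1$, uniformly in $p$. Both claims follow by letting $\sigma_1\downarrow0$. ∎

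**Lemma B.2.** *Let $\alpha'=\alpha-h$ and $\psi=\arccos\varrho$. As $h\downarrow0$, we have $\psi=\chi h+o(h)$, uniformly over compact ranges of $\lambda$.*

*Proof.* Put $\xi=W/\alpha$ and $d=\operatorname{clip}(\zeta\Pi+\xi)-\xi$, where clip is the projection onto $[-1,1]$. Equations (2.1) and (B.1) give

$$\delta\,\mathbb E(\xi'-\xi)^2=\delta\sigma^2(\zeta'-\zeta)^2+\mathbb E(d'-d)^2.\tag{B.2}$$

Write $W'=W\cos\psi+Z\sin\psi$. By continuity, $\psi\to0$. Then $\alpha(\xi'-\xi)=aW+bZ$, with $a=h/\alpha+O(h^2+\psi^2)$ and $b=\psi(1+o(1))$. Moreover,

$$d'-d=(1-B)(\zeta'-\zeta)\Pi-B(\xi'-\xi),$$

where $B\in[0,1]$ converges in probability to the indicator of $\mathcal S=\{|\Pi+\tau W|>\alpha\tau\}$. Multiply (B.2) by $\alpha^2$ and use dominated convergence to obtain

$$(\delta-\bar P)\,b^2=\nu\,(\zeta'/\zeta-1)^2-\big(\delta-\mathbb E[W^2;\mathcal S]\big)a^2+o(h^2+\psi^2).$$

This shows first that $\psi=O(h)$. Now $\mathbb E[W^2;\mathcal S]=\alpha^2\bar P-2\alpha\bar M+\bar S$, so (A.6) gives

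$$(\delta-\bar P)\frac{\psi^2}{h^2}\to\nu\Big(\frac1\alpha+\frac{\bar M}\nu\Big)^2-\frac{\nu-\alpha^2\bar P+2\alpha\bar M}{\alpha^2}=\bar P+\frac{\bar M^2}\nu .$$

The argument also applies along any convergent sequence of base points, which gives uniformity. ∎

*Proof of Lemma 2.1.* By Lemma B.2,

$$\mathbb P(|W|>\alpha,\ |W'|\le\alpha-h)=2\phi(\alpha)\,\omega\,h+o(h).$$

Apply Lemma B.1 to consecutive points of a fixed grid, and then refine the grid. This shows that $D/p$ is at least the claimed limit minus $o_{\mathbb P}(1)$. Since $D\ge0$, it remains to prove that $\mathbb ED/p$ has the same limit.

Condition on $\beta_j=0$, write $\theta$ for $\theta^{(j)}$, and put $\ell=\log(1/\lambda)$. On each piece of the path, $\mathrm d\theta/\mathrm d\ell=Q\theta$, where $Q$ projects onto the orthogonal complement of the selected columns. Put $A=\|Q\theta\|^2/\|\theta\|^2$ and $f(A)=\sqrt{A(1-A)}$. Then $\mathrm d\log\|\theta\|/\mathrm d\ell=A$, and $\theta/\|\theta\|$ has speed $f(A)$.

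Let $\hat\alpha=\sqrt n/\|\theta\|$. Rice's formula for the downcrossings of one by $|X_j^\top\theta|$, applied on each piece, gives

$$\frac{\mathbb ED}p=2(1-\epsilon)\,\mathbb E\int\phi(\hat\alpha)\,\big(f(A)Z-\hat\alpha A\big)_+\,\mathrm d\ell.\tag{B.3}$$

Lemma B.1 gives $\hat\alpha\to\alpha$ in probability at each $\ell$. Put $A_0=1/(1+\alpha^2\chi^2)$, a continuous function with values in $(0,1)$. By (A.6),

$$\alpha A_0\,\mathrm d\ell=|\mathrm d\alpha|,\qquad f(A_0)\,\mathrm d\ell=\chi\,|\mathrm d\alpha|.$$

The first identity shows that $\int(A-A_0)\,\mathrm d\ell\to0$ in probability on every subinterval, and hence against every continuous test function. The length of a spherical curve is at least the sum of the angles along any grid. The second identity and Lemmas B.1 and B.2 therefore give $\int f(A)\,\mathrm d\ell\ge\int f(A_0)\,\mathrm d\ell-o_{\mathbb P}(1)$.

Since $f''\le-2$,

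$$\int(A-A_0)^2\,\mathrm d\ell\le\int\big[f(A_0)+f'(A_0)(A-A_0)-f(A)\big]\,\mathrm d\ell\le o_{\mathbb P}(1).$$

Dominated convergence in (B.3) now yields the limit $2(1-\epsilon)\int\omega\,\phi(\alpha)\,|\mathrm d\alpha|$, as required. ∎

## Appendix C. Minimizing the Turnover

Angle brackets denote means under a three-point law of Section 2.3. We have $\langle S\rangle<\langle R\rangle=\delta$, and $\langle P\rangle<\delta$ by (A.5).

**Lemma C.1.** *Every three-point law has $\langle M\rangle>0$.*

*Proof.* Hold the law fixed and replace the threshold by a variable $t$. At $t=\alpha_\epsilon$ we have $\langle R\rangle\le\mathcal R(\epsilon,\alpha_\epsilon)=\delta$, and at $t=\alpha$ we have $\langle R\rangle=\delta$. By (A.1), $\langle M\rangle\ge0$ at some $t<\alpha$. Again by (A.1), the function $\mathrm e^{t^2/2}\langle M\rangle$ has derivative $\mathrm e^{t^2/2}\langle S\rangle>0$. ∎

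On the region $\bar M>0$, $\bar P<\delta$, $\bar S<\delta$, the expression (2.3) increases in each of these three quantities. It therefore suffices to bound them separately.

**Lemma C.2.** *Fix $\alpha>0$ and $\mu_1\in(0,\infty)$, and let $F$ be either $M$ or $S$. There are $a>0$ and $b\in\mathbb R$ such that $g=F+aR-bP$ attains its minimum over $[0,\infty]$ at both $0$ and $\mu_1$.*

*Proof.* Regard $F$ and $R$ as functions of $P$. Let $s_F,s_R$ be their chord slopes between $P(0)$ and $P(\mu_1)$, and let $t_F,t_R$ be their tangent slopes at $P(\mu_1)$. Strict convexity and concavity give $t_F>s_F$ and $t_R<s_R$. Choose

$$a=\frac{t_F-s_F}{s_R-t_R}>0,\qquad b=t_F+at_R .$$

Then $g(0)=g(\mu_1)$, and $\mathrm dg/\mathrm dP$ vanishes at $\mu_1$. By Rolle's theorem, it also vanishes somewhere in $(0,\mu_1)$.

From (A.2),

$$\sinh(\alpha\mu)\,\frac{\mathrm dg}{\mathrm dP}=\sum_{k\ge0}(\gamma_k+a\rho_k-b)\frac{(\alpha\mu)^{2k+1}}{(2k+1)!}.$$

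Here $\gamma_k=(2k+1)/\alpha$ if $F=M$, $\gamma_k=2k(2k+1)/\alpha^2$ if $F=S$, and

$$\rho_k=2+2\int_0^\alpha x\,\mathrm e^{(\alpha^2-x^2)/2}(x/\alpha)^{2k+1}\,\mathrm dx .$$

Both $\gamma_k$ and $\rho_k$ are convex in $k$, so the coefficients change sign at most twice. Descartes' rule for power series [13] says that the number of positive zeros, counted with multiplicity, is at most the number of sign changes.

The two zeros already found are therefore simple, and there are no others. Since $\mathrm dg/\mathrm dP\to\infty$ as $\mu\to\infty$, its signs are $+,-,+$. Together with $g(0)=g(\mu_1)$, this proves the lemma. ∎

*Proof of Theorem 2.2.* (a) The point $(u,q)$ determines $\alpha$ and $\bar P$ through (2.2). Compare the instance with the law defining $\omega^\star(u,q)$, which is supported on $\{0,\mu_1\}$ for some $\mu_1$. We have $\bar P=\langle P\rangle$ and $\bar R\le\delta=\langle R\rangle$. Lemma C.2 gives $\bar g\ge\langle g\rangle$, that is,

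$$\bar F\ge\langle F\rangle+a(\delta-\bar R)\ge\langle F\rangle\qquad\text{for }F=M,S .$$

Lemma C.1 and the monotonicity of (2.3) complete the argument.

(b) Let $\Pi$ equal $L$, $1$ and $0$ with probabilities $w$, $\epsilon-w$ and $1-\epsilon$. Fix $\alpha$ and let $L\to\infty$. As a function of $x=L/\tau$, the left side of the first equation in (2.1) is increasing, and it converges to the strictly increasing function $(1-w)R(0)+wR(x)$. Hence $L/\tau\to\mu_1$. The law of $\boldsymbol\mu$ thus converges to the law defining $\omega^\star$, and (2.2) and (2.3) converge with it.

(c) At $(u,q^\star(u)+\eta)$ we have $t^\star(u)-\alpha\asymp\eta$, and so $U(\alpha)-u\asymp\eta$. For small $\eta$, this point lies in the crescent, and (A.5) gives $wH(\mu_1)\asymp\eta$. Both $w$ and $\mu_1$ stay away from zero because $\langle R\rangle=\delta$. Hence $\mu_1\to\infty$.

By (A.2), $H(\mu)/(1-P(\mu))\to\kappa-2>0$ as $\mu\to\infty$, locally uniformly in $\alpha$. Thus $1-P(\mu_1)\asymp\eta$ and $\mu_1^2\asymp\log(1/\eta)$, so that

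$$\delta-\langle S\rangle=w\mu_1^2(1-P(\mu_1))\asymp\eta\log(1/\eta).$$

By (A.4), $\langle M\rangle$ and $\delta-\langle P\rangle$ have positive limits. Finally, $\omega\sim\chi/\sqrt{2\pi}$ as $\chi\to\infty$. ∎

## Appendix D. Proofs of Theorems 2.3 and 2.4

Fix a compact interval of power levels in $(0,1)$. Constants below depend only on this interval, $\delta$ and $\epsilon$. At $\lambda_u$ we have $\alpha=t^\star(u)$, so $\alpha$ stays in a compact subset of $(\alpha_\epsilon,\infty)$. Increments of $u$, $\alpha$ and $e(\alpha)$ are comparable in magnitude.

### D.1. Two uniform estimates

The function $q^\star$ is smooth and increasing [1], and $P(0)\le\mathrm{tpp}(\lambda_u)\le u$. By (2.2), it follows that $\Delta(u)\asymp u-\mathrm{tpp}(\lambda_u)$. Then (A.5) gives

$$\Delta(u)\asymp\delta\sigma^2/\tau^2+\bar H.\tag{D.1}$$

Next, $\bar P$ and $\delta-\bar P$ are bounded away from zero, so $\omega\asymp\chi\asymp1+|\bar M|/\sqrt\nu$. By (A.6) and $\nu\le\delta$,

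$$\omega\,|\mathrm d\alpha|\asymp|\mathrm d\alpha|+\sqrt\nu\ \mathrm d\log\zeta.\tag{D.2}$$

Both estimates hold uniformly over instances. We also note that, with $\mu=\alpha x$,

$$\mu\sqrt{1-P(\mu)}\le Cx\,\mathrm e^{-cx^2}\quad(x\ge0),\qquad \mu\sqrt{1-P(\mu)}\ge c\quad(1\le x\le2).\tag{D.3}$$

The calculation behind (D.2) also applies to the three-point laws in the definition of $\Gamma$, with $\zeta=\mu/\alpha$. There $\zeta$ increases from $0$ to $\infty$, and $\nu=(e_2-e_1)\mu^2(1-P(\mu))$. Integrating and using (D.3) gives

$$\Gamma(u,u')\asymp\sqrt{u'-u}.\tag{D.4}$$

### D.2. The price of contact

**Lemma D.1.** *Let $u<u'$. Along any sequence of instances with $\Delta(u)\to0$ and $\Delta(u')\to0$, we have $\liminf K([u,u'])\ge\Gamma(u,u')$.*

*Proof.* Put $\alpha_1=t^\star(u)$, $\alpha_2=t^\star(u')$ and $e_i=e(\alpha_i)$. By (D.1), at each $\alpha_i$ we have $\sigma/\tau\to0$, and the law of $\boldsymbol\mu$ converges weakly on $[0,\infty]$ to the boundary law.

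Fix $\alpha\in(\alpha_2,\alpha_1)$. Recall that $\boldsymbol\mu=\alpha\zeta|\Pi|$ and that $\zeta$ is monotone along the path. Hence $\sigma/\tau\to0$ at $\alpha$ as well. For the same reason, every subsequential limit law at $\alpha$ has mass at least $e_1$ at $\infty$ and at least $1-e_2$ at $0$. It also satisfies $\bar R=\delta$.

Apply Jensen's inequality and (A.3) to the remaining mass $e_2-e_1$. The limiting means of $P$, $M$ and $S$ are all at least their values under the three-point law. By Lemma C.1, $\liminf\omega\ge\omega^\circ(\alpha;e_1,e_2)$. Fatou's lemma finishes the proof. ∎

**Lemma D.2.** *Given $u_0<\dots<u_m$ and $\sigma\ge0$, there is a sequence of priors along which*

$$K([u_0,u_m])\to\sum_{i=1}^m\Gamma(u_{i-1},u_i),\qquad \Delta(u_i)\to0,\qquad \limsup\sup_{[u_{i-1},u_i]}\Delta\le C(u_i-u_{i-1}).$$

*Proof.* Put $\alpha_i=t^\star(u_i)$, $e_i=e(\alpha_i)$ and $e_{-1}=0$. Let $\Pi$ equal $L^{m+1-i}$ with probability $e_i-e_{i-1}$, for $0\le i\le m$. Let it equal $1$ with probability $\epsilon-e_m>0$, and $0$ otherwise. Let $L\to\infty$, and take any thresholds $\alpha_L\to\alpha$ in $[\alpha_m,\alpha_0]$.

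First, $\tau\to\infty$. Otherwise some subsequence would have $\lim\bar R>\mathcal R(e_m,\alpha)\ge\delta$, contradicting (2.1). Along a subsequence, all the ratios $L^j/\tau$ converge in $[0,\infty]$, and at most one limit is finite and positive.

The equation $\bar R=\delta$ now identifies the limit law. It is the three-point law with parameters $(e_{i-1},e_i)$ if $\alpha_i<\alpha<\alpha_{i-1}$, and the boundary law if $\alpha=\alpha_i$. By (D.1), this proves both claims about $\Delta$. It also proves that $\omega\to\omega^\circ$ pointwise, away from the $\alpha_i$.

It remains to check uniform integrability. For large $T$, the inequality $\omega>T$ forces $\sqrt\nu\le C/T$. On this set, the term $|\mathrm d\alpha|$ in (D.2) can be absorbed into the left side. By (D.3),

$$\sqrt\nu\le C\sigma\zeta+C\sum_{j=0}^{m+1}\zeta L^j\,\mathrm e^{-c(\zeta L^j)^2},$$

and $\sigma\zeta\le1/\alpha$. Since $\zeta$ is monotone,

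$$\int_{\omega>T}\omega\,|\mathrm d\alpha|\le C(m+3)\int_0^\infty\min\{T^{-1},\,x\,\mathrm e^{-cx^2}\}\,\frac{\mathrm dx}x .$$

The right side does not depend on $L$ and vanishes as $T\to\infty$. ∎

*Proof of Theorem 2.3.* The estimate on $\Gamma$ is (D.4). Applying Lemma D.1 to finitely many gaps at a time gives $K^\star(E)\ge\sum\Gamma$.

If $|E|>0$, choose $m+1$ points of $E$ that divide it into $m$ parts of equal measure. Consecutive points are at least $|E|/m$ apart. Lemma D.1 and (D.4) give $K^\star(E)\ge c\sqrt{m|E|}$ for every $m$.

Suppose finally that $|E|=0$ and $\sum\Gamma<\infty$. Apply Lemma D.2 to the grid formed by $\min E$, $\max E$ and the endpoints of the $N$ longest gaps. Apart from these gaps, each cell of the grid is, up to a null set, a union of remaining gaps. The total length of these other cells therefore tends to zero as $N\to\infty$. So does their total cost, by (D.4) and the subadditivity of the square root.

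Every point of $E$ is a grid point or lies in one of these other cells. Taking $N$ large and then $L$ large makes $\sup_E\Delta$ arbitrarily small, with cost arbitrarily close to $\sum\Gamma$. ∎

### D.3. Uniform approximation

*Proof of Theorem 2.4.* (a) By (D.2), $K(I)\ge c$, so we may assume $\eta\le1$. The concavity of $H$ in $P$ gives $H\ge c\min\{P-P(0),\,1-P\}$. Consequently, both

$$\big|P(\mu)-P(0)-(1-P(0))\mathbf 1\{\mu>\alpha\}\big|\qquad\text{and}\qquad\mathbf 1\{\alpha\le\mu\le2\alpha\}$$

are at most $CH(\mu)$. Let $E_\eta=\{u\in I:\Delta(u)\le\eta\}$. At every point of $E_\eta$, (A.5) and (D.1) yield

$$\big|\mathbb P(\zeta|\Pi|>1)-e(\alpha)\big|\le C\eta,\qquad \mathbb P(1\le\zeta|\Pi|\le2)\le C\eta .$$

Take $u<u'$ in $E_\eta$ with $u'-u\ge B\eta$, where $B$ is a sufficiently large constant. The event $\mathcal A=\{\zeta(\lambda_u)|\Pi|\le1,\ \zeta(\lambda_{u'})|\Pi|>2\}$ then has probability at least $c(u'-u)$. By Cauchy–Schwarz,

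$$\sqrt\nu\ge\mathbb P(\mathcal A)^{-1/2}\,\mathbb E\Big[\boldsymbol\mu\sqrt{1-P(\boldsymbol\mu)};\ \mathcal A\Big].$$

On $\mathcal A$, the quantity $\zeta|\Pi|$ crosses all of $[1,2]$ between $\lambda_u$ and $\lambda_{u'}$. Integrating in $\log\zeta$ and using (D.2) and (D.3) gives

$$K([u,u'])\ge c\sqrt{\mathbb P(\mathcal A)}\ge c\sqrt\eta .$$

A maximal $B\eta$-separated subset of $E_\eta$ therefore has at most $1+CK(I)/\sqrt\eta$ points. Intervals of length $2B\eta$ centered at these points cover $E_\eta$. Hence $|E_\eta|\le CK(I)\sqrt\eta$.

(b) Apply Lemma D.2 to $m+1$ equally spaced points spanning $I$. For large $L$, the excess is at most $C/m$ throughout $I$, and (D.4) bounds the cost by $C\sqrt m$. Choose $m$ to be the integer part of a sufficiently small multiple of $K^2$. ∎
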